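# TwinReg: A Fixed-Parameter Algorithm for Finding Parsimonious Regulator Sets under Arbitrary Synergy

Claude

*Autonomous unpublished manuscript*

## Abstract

A regulation graph explains the expression of $n$ genes by $k$ regulators, with at most $d$ parents per gene. The MinReg algorithm chooses the regulators greedily, and its guarantee assumes that synergy among them is bounded. Without such assumptions, known methods take time $n^{\Omega(k)}$. Here we ask whether this cost is necessary when a small regulator set really explains the data, and show that it is not. For fixed $d$ and a fixed alphabet, we find, in time $k^{O(k)}$ times a polynomial, $k$ regulators whose worst-gene misfit is within a factor $O(d)$ of optimal on any data set. The main step reduces the genome to a provably sufficient candidate list whose length does not depend on $n$. It follows that regulation graphs can be learned in fixed-parameter time, without faithfulness or positivity, if the learned regulators may be fully connected to one another. If they too must have indegree at most $d$, learning is W[1]-hard.

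**Keywords:** Bayesian networks, structure learning, gene networks, parameterized complexity, approximation algorithms

## 1. Introduction

Gene expression is often modeled by a Bayesian network in which a few *regulators* control many *targets*. Pe'er, Tanay and Regev (2006) formalized this as a *regulation graph*, where each gene has at most $d$ parents and at most $k$ genes have children. Their algorithm, MinReg, adds regulators one at a time from a list of candidates compiled from prior knowledge. It is a $(1+\alpha)$-approximation when the utility of regulator sets is $\alpha$-modular, a condition that limits synergy.

That analysis treats the scores as given and makes no use of the hypothesis behind the model. If $k$ regulators do explain every other gene, can we find $k$ such genes efficiently, with no bound on synergy and no prior list?

Two difficulties appear in a small example. Take $k$ fair bits as regulators, their pairwise XORs as targets, and many unrelated fair bits. No single gene is informative about any other, so greedy search may select only unrelated genes. Letting each target choose its best parents also fails. Many pairs of targets determine it as well as its true parents do, and these choices can involve order $k^2$ regulators. Such ambiguity is a practical concern. Pe'er et al. found that co-regulated genes often predict a target as well as its regulator, and Statnikov et al. (2013) study multiple Markov boundaries in general. Resolving all ties with only $k$ genes is a covering problem.

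Earlier results suggest that the exponent of $n$ must grow with $k$. The regulators form a vertex cover of the moral graph. Korhonen and Parviainen (2015) optimize scores over networks with such a cover in time $4^kn^{2k+O(1)}$ and prove W[1]-hardness. Grüttemeier and Komusiewicz (2022) strengthen this to W[2]-hardness. Bhattacharyya et al. (2024b) learn such networks from samples in polynomial time when the size of the cover is constant. Other efficient learners apply to trees (Bhattacharyya et al., 2021; Daskalakis and Pan, 2021) or to bounded total degree (Abbeel et al., 2006), which excludes regulators with many targets. For general networks, finding a small representation is NP-hard even when one is promised to exist (Bhattacharyya et al., 2024a).

In this paper we remove $k$ from the exponent of $n$. The key observation is that a candidate that is not selected is itself a target. All but $k$ candidates are therefore described by small tables over the same $k$ genes. Consequently they fall into few classes of interchangeable *twins*, and these classes can be found without knowing the regulators. This gives a short candidate list (Theorem 3.1) and an approximation algorithm for arbitrary data (Theorem 3.2).

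Our evaluation is theoretical. We show that logarithmically many samples suffice to give every target nearly optimal parents (Theorem 4.1). For fixed $k$ and accuracy, $\tilde O(n)$ samples suffice to learn the whole distribution (Theorem 4.2). We then show that three natural strengthenings are intractable (Theorems 4.3 and 4.4).

## 2. Regulation Model

Let $\mathcal X$ be a set of $n$ variables with values in $[q]$ and joint distribution $p$, which may be the empirical distribution of a data set. We take $d\ge1$ and $q\ge2$ to be constants, on which $O(\cdot)$ may depend, and assume $k\ge2$. Logarithms are natural.

**Definition 1** (Pe'er et al., 2006) *Given candidates $\mathcal C\subseteq\mathcal X$, a* regulation graph *is a Bayesian network of indegree at most $d$ whose parent sets all lie in one set of at most $k$ candidates.*

We allow $\mathcal C=\mathcal X$. A gene that is not a regulator is a leaf, so it is independent of all other genes given its parents.

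### 2.1 Optimization Problem

To measure how nearly this independence holds, we replace a gene by a value simulated from its parents and ask whether any small group of genes reveals the change. Similar comparisons underlie conditional randomization tests (Candès et al., 2018) and outcome indistinguishability (Dwork et al., 2021).

Let $h(\mu,\nu)=\|\sqrt\mu-\sqrt\nu\|_2\le\sqrt2$ be the Hellinger distance. It bounds the total variation distance, and it does not increase when the same random map is applied to both distributions. For a random variable $g$, write $\|g\|=(\mathbb E g^2)^{1/2}$.

A *table* $\kappa$ on $\mathbf P\subseteq\mathcal X$ assigns a distribution $\kappa(u)$ on $[q]$, with entries $\kappa(x\mid u)$, to each value $u$ of $\mathbf P$. It is a *rule for $X$* if $X\notin\mathbf P$ and $|\mathbf P|\le d$. An example is $p(X\mid\mathbf P)$, with uniform rows for values of probability zero.

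**Definition 2** *Given a rule $\kappa$ for $X$ on $\mathbf P$, draw $\mathcal X$ from $p$ and then $\tilde X$ from $\kappa(\mathbf P)$. Let*
$$\operatorname{err}(\kappa)=\max_{\mathbf T\subseteq\mathcal X\setminus\{X\},\ |\mathbf T|\le3d}h\big(\operatorname{law}(X,\mathbf T),\operatorname{law}(\tilde X,\mathbf T)\big).$$
*The* misfit *of a parent set is $\operatorname{mis}(X,\mathbf P)=\operatorname{err}(p(X\mid\mathbf P))$. The misfit of a regulator set is*
$$\operatorname{mis}(\mathbf R)=\max_{X\notin\mathbf R}\ \min_{\mathbf P\subseteq\mathbf R,\ |\mathbf P|\le d}\operatorname{mis}(X,\mathbf P).$$

We seek $\mathbf R\subseteq\mathcal C$ with $|\mathbf R|\le k$ and smallest misfit, and denote that misfit by $\mathrm{OPT}$. If a regulation graph generates $p$, then $\mathrm{OPT}=0$. Section 3.2 relates misfit to the likelihood score.

## 3. TwinReg Learning Algorithm

The algorithm uses a tolerance $\delta\in(0,2]$, whose choice we defer to Section 3.3. It compares tables after rounding them multiplicatively. The *level* of $t\ge0$ is the least integer $j\ge0$ with $t\le(1+1/d)^j\delta/\sqrt q$. If $t$ and $t'$ have the same level, then
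$$t'\le(1+1/d)\,t+\delta/\sqrt q.\tag{1}$$

**Definition 3** *The* type *of a table $\kappa$ on $\mathbf P$ consists of the set $\mathbf P$, the level of each $\sqrt{\kappa(x\mid u)}$, and the level of each $h(\kappa(u),\kappa(u'))$.*

Tables on a given set of at most $d$ variables have at most $\Lambda=O(\log(4/\delta))^{2q^{2d}}$ types.

TwinReg (Figure 1) first gives each gene provisional parents, its *anchor*, reusing an earlier anchor whenever possible. It then keeps only $k$ candidates of each type. The first step follows the threshold approach to $k$-center (Hochbaum and Shmoys, 1985). The second adapts the use of twin vertices in graphs with a small vertex cover (see Lampis, 2012).

```
TwinReg Algorithm (tolerance δ)
Start with no anchors
For each gene X in turn
    if some anchor A with X ∉ A has mis(X,A) ≤ 20δ
        set A_X = A
    else if some A ⊆ C \ {X} with |A| ≤ d has mis(X,A) ≤ δ
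        make A an anchor and set A_X = A          (X "opens" A)
    else mark X as unexplained
Let S contain the unexplained genes and the members of all anchors
Group the genes of C \ S into classes by the type of κ_X = p(X | A_X)
Let L contain S ∩ C and k genes of each class (all, if it has fewer)
Return a subset of L of size at most k with smallest misfit
```

Figure 1: The TwinReg algorithm. Genes in one class are called *twins*. Only the last line takes time exponential in $k$.

### 3.1 Twins and Performance Guarantees

For tables $\kappa$ on $\mathbf P$ and $\lambda$ on $\mathbf Q$, let $\rho(\kappa,\lambda)=\|h(\kappa(\mathbf P),\lambda(\mathbf Q))\|$. Two good rules for a gene are close in this distance, even if they have no parent in common.

**Lemma 4** *Let $\kappa$ on $\mathbf P$ and $\lambda$ on $\mathbf Q$ be rules for $X$.*

1. $\operatorname{err}(\lambda)\le\operatorname{err}(\kappa)+\rho(\kappa,\lambda)$.
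2. $\rho(\kappa,\lambda)\le\operatorname{err}(\kappa)+\operatorname{err}(\lambda)$.
3. $\operatorname{mis}(X,\mathbf P)\le2\operatorname{err}(\kappa)$.
4. *For $\tilde X$ and $\mathbf T$ as in Definition 2, and any function $g$ with values in $[0,\sqrt2]$, the norms $\|g(X,\mathbf T)\|$ and $\|g(\tilde X,\mathbf T)\|$ differ by at most $\sqrt2\operatorname{err}(\kappa)$.*

**Proof:** The laws of $(\tilde X,\mathbf T)$ under the two rules are at distance exactly $\rho(\kappa,\lambda)$ if $\mathbf T\supseteq\mathbf P\cup\mathbf Q$. By marginalization, the distance is at most this for every $\mathbf T$. The triangle inequality gives parts 1 and 2. Taking $\mathbf T=\mathbf P$ shows that $\rho(\kappa,p(X\mid\mathbf P))\le\operatorname{err}(\kappa)$, so part 3 follows from part 1. Part 4 follows from $\|g\sqrt\mu-g\sqrt\nu\|_2\le\sqrt2\,h(\mu,\nu)$. ∎

Exchanging a regulator with a target changes the roles of both. The next two lemmas show that twins are interchangeable as targets and as regulators, respectively.

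**Lemma 5** *Let $\kappa,\kappa'$ be tables on $\mathbf P$ of the same type. For every table $\lambda$ on a set $\mathbf Q$ there is a table $\lambda'$ on $\mathbf Q$ with $\rho(\kappa',\lambda')\le4\rho(\kappa,\lambda)+\delta$.*

**Proof:** For each value $w$ of $\mathbf Q$, let $u_w$ minimize $h(\kappa(u),\lambda(w))$ over $u$, and put $\lambda'(w)=\kappa'(u_w)$. For every $u$, the triangle inequality gives $h(\kappa(u),\kappa(u_w))\le2h(\kappa(u),\lambda(w))$. By (1),
$$h(\kappa'(u),\lambda'(w))\le4h(\kappa(u),\lambda(w))+\delta.$$
Taking norms proves the claim. ∎

**Lemma 6** *Let $X,X'$ be twins, and let $\mathbf B\subseteq\mathcal X\setminus\{X,X'\}$ have at most $2d$ members. For every function $g$ with values in $[0,\sqrt2]$,*
$$\|g(X',\mathbf B)\|\le(1+1/d)\,\|g(X,\mathbf B)\|+87\delta.$$

**Proof:** Let $\mathbf A$ be the common anchor. Simulate $\tilde X$ and $\tilde X'$ from $\kappa_X$ and $\kappa_{X'}$. By (1) and Minkowski's inequality,
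$$\|g(\tilde X',\mathbf B)\|=\Big(\mathbb E\sum_x\kappa_{X'}(x\mid\mathbf A)\,g(x,\mathbf B)^2\Big)^{1/2}\le(1+1/d)\,\|g(\tilde X,\mathbf B)\|+\sqrt2\,\delta.$$
Both rules have error at most $20\delta$. By Lemma 4(4), replacing a simulated variable by the real one changes either norm by at most $20\sqrt2\,\delta$. The additive terms total at most $61\sqrt2\,\delta<87\delta$. ∎

**Theorem 3.1:** If $\mathrm{OPT}\le\delta$, then the list $\mathcal L$ satisfies
$$|\mathcal L|\le k+(d+k\Lambda)\big(k+(d+1)(k+1)^d\Lambda\big)=O(k^{d+1}\Lambda^2),\tag{2}$$
and it contains a set $\mathbf R$ with $|\mathbf R|\le k$ and $\operatorname{mis}(\mathbf R)\le2400\,d\,\delta$.

Thus a sufficient candidate list can be computed from the data in polynomial time. Its length is independent of the number of genes, and using it requires no additional regulators.

**Proof:** Let $\mathbf R^*$ be an optimal set. Each $Y\notin\mathbf R^*$ has a rule $\kappa^*_Y=p(Y\mid\mathbf P^*_Y)$ of error at most $\delta$, with $\mathbf P^*_Y\subseteq\mathbf R^*$. In particular, every unexplained gene lies in $\mathbf R^*$.

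*The list is short.* Suppose that $X,X'\notin\mathbf R^*$, that $\kappa^*_X$ and $\kappa^*_{X'}$ have the same type, and that $X$ opens an anchor $\mathbf A$ not containing $X'$. By Lemma 4(2), $\rho(\kappa^*_X,\kappa_X)\le2\delta$. Lemma 5 gives a table on $\mathbf A$ within $9\delta$ of $\kappa^*_{X'}$. This table is a rule for $X'$ of error at most $10\delta$, so $\operatorname{mis}(X',\mathbf A)\le20\delta$. Hence $X'$ cannot open an anchor after $X$.

Among the genes outside $\mathbf R^*$ whose rules $\kappa^*$ have a given type, at most $d+1$ therefore open anchors: the first to do so, and the members of its anchor. There are at most $(k+1)^d\Lambda$ such types. Counting also the members of $\mathbf R^*$, there are at most $k+(d+1)(k+1)^d\Lambda$ anchors. Each has at most $d$ members and gives rise to at most $\Lambda$ classes. This proves (2).

*Choice of $\mathbf R$.* Every $X\in\mathbf R^*\setminus\mathcal L$ belongs to a class with $k$ listed members. Since $|\mathbf R^*|\le k$, we can assign to these genes distinct twins $\pi(X)\in\mathcal L\setminus\mathbf R^*$. Form $\mathbf R$ from $\mathbf R^*$ by replacing each such $X$ by $\pi(X)$.

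We claim that for every $Y\notin\mathbf R^*$ there is a table $\lambda_Y$ on at most $d$ members of $\mathbf R$, possibly including $Y$, such that
$$\rho(\kappa_Y,\lambda_Y)\le294\,d\,\delta.\tag{3}$$
Start with $\lambda=\kappa^*_Y$ on $\mathbf Q=\mathbf P^*_Y$. By Lemma 4(2), $\rho(\kappa_Y,\lambda)\le21\delta$. While $\mathbf Q$ contains some $X\in\mathbf R^*\setminus\mathcal L$, keep the entries of $\lambda$ and substitute $\pi(X)$ for its argument $X$.

To bound the effect of one substitution, let $\mathbf B=\mathbf A_Y\cup(\mathbf Q\setminus\{X\})$. This set contains neither $X$ nor $\pi(X)$, because twins lie outside all anchors, $\pi$ is injective, and $\pi(X)\notin\mathbf R^*$. Apply Lemma 6 with $g(X,\mathbf B)=h(\kappa_Y(\mathbf A_Y),\lambda(\mathbf Q))$. The substitution changes the distance from $\rho$ to at most $(1+1/d)\rho+87\delta$. After at most $d$ substitutions, it is at most $e(21+87d)\delta\le294d\delta$. This proves (3).

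*Misfit of $\mathbf R$.* Let $X\notin\mathbf R$. If $X\notin\mathbf R^*$, then (3) applies to $X$. Otherwise, (3) applies to its twin $Y=\pi(X)$, and Lemma 5 converts $\lambda_Y$ into a table on the same variables within $(1176d+1)\delta$ of $\kappa_X$. In both cases the table is a rule for $X$, since its arguments lie in $\mathbf R$. As $\operatorname{err}(\kappa_X)\le20\delta$, parts 1 and 3 of Lemma 4 bound the misfit of its parent set by $2(1176d+21)\delta\le2400d\delta$. ∎

### 3.2 Scoring Function

The gain in log-likelihood per sample from giving $X$ the parents $\mathbf P$ is the mutual information $I(X;\mathbf P)$. With this score, the utility of Pe'er et al. is
$$F(\mathbf R)=\sum_X\ \max_{\mathbf P\subseteq\mathbf R\setminus\{X\},\ |\mathbf P|\le d}I(X;\mathbf P).$$
A parent set with small misfit has nearly the best score available anywhere in the genome.

**Lemma 7** *Suppose $\operatorname{mis}(X,\mathbf P)\le\delta$, where $0<\delta\le2$. For every $\mathbf T\subseteq\mathcal X\setminus\{X\}$ with $|\mathbf T|\le2d$,*
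$$I(X;\mathbf T)-I(X;\mathbf P)\le I(X;\mathbf T\mid\mathbf P)\le3\delta^2\big(2+\log(4q/\delta^2)\big).$$

**Proof:** The first inequality is the chain rule. For the second, let $\kappa$ mix $p(X\mid\mathbf P)$ with the uniform distribution, giving the latter weight $\delta^2/4$. Each row moves by at most $\delta/\sqrt2$ in Hellinger distance, so
$$\mathbb E\,h\big(p(X\mid\mathbf P,\mathbf T),\kappa(\mathbf P)\big)^2\le(\delta+\delta/\sqrt2)^2\le3\delta^2.$$
Also $I(X;\mathbf T\mid\mathbf P)\le\mathbb E\,\mathrm{KL}(p(X\mid\mathbf P,\mathbf T)\,\|\,\kappa(\mathbf P))$. Now use the inequality $\mathrm{KL}(\mu\|\nu)\le(2+\log\max_x\frac{\mu(x)}{\nu(x)})\,h(\mu,\nu)^2$ (Birgé and Massart, 1998). ∎

### 3.3 TwinReg Implementation

Given $M$ samples, we compute all empirical misfits once. Let $\gamma=\frac12M^{-1-q^d}$. We run Figure 1 with $\delta=2,1,\frac12,\ldots$, ending with the first value below $\gamma/(2400d)$. We abandon any run whose list violates (2). We return the best set found, and give each remaining gene its parents of least misfit within that set.

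**Theorem 3.2:** On every data set, TwinReg returns at most $k$ candidates with misfit at most $4800\,d\cdot\mathrm{OPT}$. It uses $O(n^{4d+1}M)+k^{O(k)}nM$ arithmetic operations.

In particular, TwinReg finds a set of misfit zero whenever one exists.

**Proof:** The probabilities compared in a misfit have a common denominator equal to $M$ times the product of the nonzero counts of the parent values. This is at most $M^{1+q^d}$. Since $|\sqrt a-\sqrt b|\ge|a-b|/2$ on $[0,1]$, every nonzero misfit is at least $\gamma$.

If $\mathrm{OPT}=0$, Theorem 3.1 shows that the last run has misfit below $\gamma$, hence zero. Otherwise some run has $\mathrm{OPT}\le\delta\le2\,\mathrm{OPT}$, and Theorem 3.1 applies to it.

There are $O(n^{4d+1})$ triples $(X,\mathbf P,\mathbf T)$, each handled in $O(M)$ operations. This cost also covers building the lists. Searching them costs $(k\log(2M))^{O(k)}n$, which is $k^{O(k)}nM$ because $x^j\le j^je^x$. The numbers compared are algebraic of bounded degree, so exact comparison takes polynomial time. ∎

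## 4. Statistical and Computational Results

We now consider what TwinReg learns about the distribution behind the data, and then which of its limitations are necessary.

### 4.1 Statistical Evaluation

In this section the data are $M$ independent samples from $p$, with empirical distribution $\hat p$. Subscripts indicate which distribution defines a misfit.

#### 4.1.1 Individual Targets

**Theorem 4.1:** For every $p$, with probability at least $1-\eta$, every gene $X$ outside the returned set $\mathbf R$ satisfies
$$\operatorname{mis}_p(X,\mathbf{Pa}_X)\le19200\,d\cdot\mathrm{OPT}_p+O\Big(\sqrt{\log(n/\eta)/M}\Big).$$
If a regulation graph generates $p$ and $0<\varepsilon\le\frac12$, then $M=O(\varepsilon^{-1}\log(1/\varepsilon)\log(n/\eta))$ samples suffice for each of these parent sets to score within $\varepsilon$ of the best set of at most $d$ other genes. In that case $F(\mathbf R)\ge F(\mathcal X)-n\varepsilon-k\log q$.

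The sample size does not depend on $k$, and it can be much smaller than the number of genes.

**Proof:** By the Chernoff bound and $\mathrm{KL}\ge h^2$, every event $A$ satisfies $\Pr(|\sqrt{\hat p(A)}-\sqrt{p(A)}|>t)\le2e^{-Mt^2}$. By a union bound, with probability $1-\eta$ the marginals of $p$ and $\hat p$ on every set of at most $4d+1$ genes are within Hellinger distance $\tau=O(\sqrt{\log(n/\eta)/M})$.

The error of any rule then differs by at most $2\tau$ between the two distributions. Lemma 4(3) gives $\operatorname{mis}_p(X,\mathbf P)\le2\operatorname{mis}_{\hat p}(X,\mathbf P)+4\tau$, and the same with $p$ and $\hat p$ exchanged. Combining both with Theorem 3.2 proves the first claim. The others follow from Lemma 7 and the bound $I(X;\mathbf P)\le\log q$ for the members of $\mathbf R$. ∎

#### 4.1.2 The Joint Distribution

Misfit examines only small groups of genes. When the model holds, this is enough to control the joint distribution.

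**Theorem 4.2:** Let a regulation graph generate $p$. From
$$\tilde O\big((n+q^k)/\varepsilon+k^4/\varepsilon^2\big)$$
samples, and in time $k^{O(k)}\operatorname{poly}(n,1/\varepsilon)$, we can find a Bayesian network $Q$ with $\mathrm{KL}(p\|Q)\le\varepsilon$, with probability at least $0.9$. All its parents lie in a set of at most $k$ candidates, and every gene outside that set has at most $d$ parents.

Here $\tilde O$ hides factors polylogarithmic in $n/\varepsilon$. A network of indegree $d$ whose skeleton has a vertex cover of size $v$ has at most $(d+1)v$ non-leaves. Hence these networks, too, are learnable in fixed-parameter time.

**Proof:** Run TwinReg, and connect $\mathbf R$ by a complete acyclic graph. With probability $0.95$, all selected parent sets have misfit at most $\delta=O(\sqrt{\log n/M})$ under $p$. We may assume $\delta\le\frac14$. Let $\mathbf R^*$ and $\mathbf{Pa}^*$ describe the generating graph.

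Order the genes with $\mathbf R$ first, then $\mathbf R^*\setminus\mathbf R$, then the rest. With exact conditional probabilities, the divergence from $p$ to our network is
$$\sum_{X\notin\mathbf R}I(X;\text{predecessors of }X\mid\mathbf{Pa}_X).\tag{4}$$
For $X\notin\mathbf R^*$, the term equals $I(X;\mathbf{Pa}^*_X\mid\mathbf{Pa}_X)$. This is $O(\delta^2\log(1/\delta))$ by Lemma 7.

For $X\in\mathbf R^*\setminus\mathbf R$, let $\mathbf U=\mathbf R\cup\mathbf R^*$. Let $p'$ be the law of $\mathbf U$ after $X$ is resampled from $p(X\mid\mathbf{Pa}_X)$. The set $\mathbf U$ contains the true parents of its members, so the term is at most
$$I(X;\mathbf U\setminus\{X\}\mid\mathbf{Pa}_X)=H_{p'}(\mathbf U)-H_p(\mathbf U)\le\sum_{Y\in\mathbf U}\big[H_{p'}(Y\mid\mathbf{Pa}^*_Y)-H_p(Y\mid\mathbf{Pa}^*_Y)\big].$$
Each bracket concerns at most $d+1$ genes, whose law has changed by at most $\delta$ in total variation. By continuity of entropy (Cover and Thomas, 2006, Theorem 17.3.3), it is $O(\delta\log(1/\delta))$. There are at most $k$ such terms, each with at most $2k$ brackets. Hence (4) is $O((n\delta^2+k^2\delta)\log(1/\delta))$, which is at most $\varepsilon/2$ at the stated sample size.

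Finally, estimate the joint table of $\mathbf R$ and the tables of the other genes by add-one smoothing on $M$ fresh samples. We use $\mathbb E[1/(1+\mathrm{Bin}(m,t))]\le1/((m+1)t)$. With Jensen's inequality, it bounds the expected divergence for a distribution on $a$ values, estimated from $m$ samples, by $(a-1)/(m+1)$. Applying it again to the counts of parent values shows that estimation adds at most $(q^k+nq^{d+1})/M$ to (4) in expectation. Markov's inequality completes the proof. ∎

### 4.2 Computational Limits

A *fixed-parameter algorithm* runs in time $f(k)$ times a polynomial. We use the NP-hardness of Vertex Cover in graphs of maximum degree three (Garey et al., 1976), and the W[1]-hardness of Multicolored Clique and Grid Tiling (see Cygan et al., 2015).

#### 4.2.1 The Importance of Explaining Every Gene

**Theorem 4.3:**

1. For $d=3$ and $q=8$, deciding whether a data set has $\mathrm{OPT}=0$ is NP-hard.
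2. For $d=q=2$, if the maximum over genes in $\operatorname{mis}(\mathbf R)$ is replaced by a sum, then approximating the optimum within any constant factor is W[1]-hard.

So the dependence on $k$ cannot be polynomial unless P = NP. The second part shows why we use the worst gene: a sum lets a small fraction of unexplained candidates encode a hard problem.

**Proof:** For part 1, give each edge of the graph, independently, two fair bits that agree with probability $3/4$, one for each endpoint. Each vertex is a candidate variable consisting of its bits. Then $\operatorname{mis}(X,\mathbf P)=0$ exactly when $\mathbf P$ contains all neighbors of $X$. Hence $\operatorname{mis}(\mathbf R)=0$ exactly when $\mathbf R$ is a vertex cover. Misfits depend only on marginals of 13 variables, each a function of at most nine underlying fair bits. A 117-wise independent sample space, which has polynomial size (Alon et al., 1986), gives the required data set.

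For part 2, take a graph with independent color classes $V_1,\dots,V_k$ and at least one edge between every two classes. The vertices are the candidates. For each $i<j$, add $\ell$ copies of a target $T_{ij}$. We describe a sample by the variables that equal 1. The samples are the empty set, each single vertex, each nonadjacent pair of vertices, and, for each $i<j$, the set $V_i\cup V_j$ together with the copies of $T_{ij}$.

A set of at most two candidates determines $T_{ij}$ exactly when it is an edge between $V_i$ and $V_j$. Such an edge has misfit zero. Any other parent set has positive misfit, as is seen by taking $\mathbf T$ to be such an edge. If there is a multicolored clique, the optimal sum is therefore at most $\sqrt2\,|\mathcal C|$. Otherwise it is at least $\ell\gamma$. Since $\gamma$ does not depend on $\ell$, a polynomially large $\ell$ gives any constant gap. ∎

#### 4.2.2 Edges Among the Regulators

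Theorem 4.2 relaxes the indegree bound for the regulators themselves. Some relaxation is necessary.

**Theorem 4.4:** Let $d=7$, $q=256$ and $\mathcal C=\mathcal X$. Suppose an algorithm, given samples from any strictly positive distribution generated by a regulation graph, returns with probability $2/3$ a regulation graph with the same bounds $k,d$ within total variation distance $\varepsilon$. If it runs in time $f(k)\operatorname{poly}(n,1/\varepsilon)$, then every problem in W[1] has a randomized fixed-parameter algorithm.

The reason is that independence between two regulators can depend on an exact cancellation, which exchanging twins need not preserve.

**Proof:** In Grid Tiling, each cell $v$ of an $m\times m$ grid has a nonempty set $S_v\subseteq[N]^2$, and the parameter is $m$. We must choose one pair per cell so that vertical neighbors agree in the first coordinate and horizontal neighbors in the second. Assume $m,N\ge2$. For a grid edge $e$ at $v$ and $s\in S_v$, let $s(e)$ be the relevant coordinate divided by $N$.

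*The distribution.* All bits take values $\pm1$. Each variable is padded to eight bits with independent fair bits. We generate three groups of variables in order.

- The set $\mathbf K=\{Z_1,Z_2,Z_3,Y_1,\dots,Y_5\}$. Each member has an independent fair *signal* bit. Let $z$ be the product of the signals of the $Z_i$, and $y$ that of the $Y_i$. Each member also has a *lock* bit $l_i$. The locks have law $2^{-8}(1+\frac12\prod_il_i)$, independently of everything else.

- A variable $E_e$ for each grid edge $e=(v,w)$, with bits $r_v,r_w,\sigma_v,\sigma'_v,\sigma_w,\sigma'_w$. Given $\mathbf K$, the bits $r_v$ and $r_w$ have mean $z/4$, and the other four have law $\frac1{16}\big(1+\frac y4(\sigma_v\sigma'_w-\sigma'_v\sigma_w)\big)$. These three parts are conditionally independent, as are different edges.

- Three *tile* variables for each cell $v$ and each $s\in S_v$. A tile has two bits $a,b$ for each edge $e$ at $v$. Given the first two groups, all tile bits are independent. In terms of the bits of $E_e$,
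$$\Pr(a)=\frac{(1+az/2)(1+ar_v/2)}{2+zr_v/2},\qquad\mathbb E\,b=\frac{s(e)\sigma_v+\sigma'_v}4.$$

This distribution $p$ is strictly positive and can be sampled efficiently. Put $k=8+2m(m-1)+m^2$.

Given $\mathbf K$, the remaining bits split into independent blocks. For each edge $e=(v,w)$, one block holds $r_v$ and its associated $a$ bits, one does the same for $r_w$, and one holds the four $\sigma$ bits and their associated $b$ bits. Take one tile $s$ at $v$, with bits $a,b$ for $e$, and one tile $t$ at $w$, with bit $b'$ for $e$. Direct summation gives
$$p(a,r_v\mid\mathbf K)=\tfrac14\big(1+\tfrac{az}2\big)\big(1+\tfrac{ar_v}2\big),\qquad p(b,b'\mid\mathbf K)=\tfrac14\Big(1+ybb'\,\tfrac{s(e)-t(e)}{64}\Big).\tag{5}$$

*A solution gives a regulation graph.* Select one tile per cell according to the solution. Order the variables as $\mathbf K$, the selected tiles, the edge variables, and the other tiles. Connect $\mathbf K$ completely.

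By (5), the selected tiles are independent given $\mathbf K$, and need only the three $Z_i$ as parents. Again by (5), $r_v$ does not depend on $z$ given $a$. So $E_e$ needs only the five $Y_i$ and its two selected tiles. Every other tile needs the $Z_i$ and at most four edge variables. The indegree is at most seven, and there are at most $k$ regulators.

*Small dependencies survive approximation.* Call $X,X'\in\mathbf U$ *linked in $\mathbf U$* if they are dependent under $p$ given the rest of $\mathbf U$. Suppose $|\mathbf U|\le19$. Then $\mathbf U$ has boundedly many ancestors in the generating procedure, so its probabilities have a common denominator of at most $N^c$, for an absolute constant $c$. For a linked pair, some expression
$$p(x,x',u)\,p(u)-p(x,u)\,p(x',u)$$
therefore has absolute value at least $N^{-2c}$. A change of $\varepsilon$ in total variation alters this expression by at most $4\varepsilon$.

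Put $\varepsilon=N^{-2c}/5$, and let $\mathcal G$ be a regulation graph within $\varepsilon$ of $p$. Linked pairs remain dependent under $\mathcal G$, and its Markov property gives:

(∗) If $|\mathbf J|\le12$ and $X$ is the last member of $\mathbf J$ in a topological order of $\mathcal G$, then at most seven members of $\mathbf J$ are linked to $X$ in $\mathbf J\cup\mathbf{Pa}_X$.

Since $p$ is positive, $X$ and $X'$ are linked whenever the law of some bits of $X$, given $\mathbf U\setminus\{X\}$, varies with $X'$. For $\mathbf U\supseteq\mathbf K$, the block structure gives these links among members of $\mathbf U$:

- (a) Any two members of $\mathbf K$ are linked, through their locks.
- (b) $E_e$ is linked to every $Y_i$. Indeed, flipping $y$ multiplies the conditional law of its $\sigma$ bits by a nonconstant function.
- (c) If $\mathbf U$ has no tile at some endpoint $v$ of $e$, then $E_e$ is linked to every $Z_i$, since $r_v$ has conditional mean $z/4$.
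- (d) If $E_e\in\mathbf U$, a tile at an endpoint $v$ is linked to $E_e$ and every $Z_i$, since its bit $a$ has conditional odds $3^{z+r_v}$.
- (e) Suppose $E_e\notin\mathbf U$ and $\mathbf U$ has exactly one tile at each endpoint, with $s(e)\ne t(e)$. Then both tiles are linked to all of $\mathbf K$, by (5).

*The graph $\mathcal G$ gives a solution.* A leaf can be placed last in a topological order. Let $\mathbf J$ consist of $\mathbf K$, $E_e$ and three tiles at an endpoint of $e$. By (a), (b) and (d), each member of $\mathbf K\cup\{E_e\}$ has at least eight links to members of $\mathbf J$. By (∗), none of them is a leaf. This leaves room for at most $m^2$ regulators among the tiles.

Fix a topological order, an edge $e$ and an endpoint $v$. The last member of $\mathbf K\cup\{E_e\}$ has a tile at $v$ as a parent, since otherwise (a), (b) and (c) contradict (∗). Hence every cell $v$ has exactly one regulating tile $W_v$. Moreover, $W_v$ precedes the last member of $\mathbf K\cup\{E_e\}$ for every edge $e$ at $v$.

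Now let $e=(v,w)$. The last member of $\mathbf K\cup\{E_e,W_v,W_w\}$ is not a tile, by the preceding paragraph. It is not in $\mathbf K$, by (a), (b), (d) and (∗). So it is $E_e$.

Let $X$ be the last member of $\mathbf J=\mathbf K\cup\{W_v,W_w\}$. Then $\mathbf J\cup\mathbf{Pa}_X$ omits $E_e$ and contains no other tile at $v$ or $w$. If $W_v$ and $W_w$ disagreed on $e$, then (a) and (e) would give $X$ at least eight links, contradicting (∗). Thus the regulating tiles solve the instance.

To decide Grid Tiling, run the learner on samples from $p$ up to its time bound, and check whether its regulating tiles form a solution. ∎

## 5. Discussion and Conclusions

We have shown that when $k$ genes explain all the others, even approximately, a comparable set can be found in fixed-parameter time under arbitrary synergy. The covering problem becomes tractable because the unselected candidates must themselves obey the model. Theorem 4.3 shows that hardness returns if a small fraction of them may violate it.

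TwinReg complements MinReg. MinReg is fast and approximates total utility under an assumption on synergy. TwinReg needs no such assumption and controls every target, but its constants are large and we have not tested it on expression data. Its final search would be impractical for the 44 regulators that Pe'er et al. report in yeast. Its guarantee also concerns fit rather than identity, since it may return a twin in place of a biological regulator. Prior candidate lists remain useful for that distinction.

Two questions remain open. We do not know whether $k^{O(k)}$ can be reduced to $2^{O(k)}$. We also do not know whether Theorem 4.2 can hold with the indegree of the regulators bounded by a larger function of $d$.

## References

P. Abbeel, D. Koller, and A. Y. Ng. Learning factor graphs in polynomial time and sample complexity. *Journal of Machine Learning Research*, 7, 2006.

N. Alon, L. Babai, and A. Itai. A fast and simple randomized parallel algorithm for the maximal independent set problem. *Journal of Algorithms*, 7, 1986.

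A. Bhattacharyya, S. Gayen, E. Price, and N. V. Vinodchandran. Near-optimal learning of tree-structured distributions by Chow-Liu. In *STOC*, 2021.

A. Bhattacharyya, D. Choo, S. Gayen, and D. Myrisiotis. Learnability of parameter-bounded Bayes nets. arXiv:2407.00927, 2024a.

A. Bhattacharyya, S. Gayen, P. George John, S. Sen, and N. V. Vinodchandran. Distribution learning meets graph structure sampling. arXiv:2405.07914, 2024b.

L. Birgé and P. Massart. Minimum contrast estimators on sieves: exponential bounds and rates of convergence. *Bernoulli*, 4, 1998.

E. Candès, Y. Fan, L. Janson, and J. Lv. Panning for gold: model-X knockoffs for high dimensional controlled variable selection. *Journal of the Royal Statistical Society B*, 80, 2018.

T. M. Cover and J. A. Thomas. *Elements of Information Theory*. Wiley, second edition, 2006.

M. Cygan, F. V. Fomin, Ł. Kowalik, D. Lokshtanov, D. Marx, M. Pilipczuk, M. Pilipczuk, and S. Saurabh. *Parameterized Algorithms*. Springer, 2015.

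C. Daskalakis and Q. Pan. Sample-optimal and efficient learning of tree Ising models. In *STOC*, 2021.

C. Dwork, M. P. Kim, O. Reingold, G. N. Rothblum, and G. Yona. Outcome indistinguishability. In *STOC*, 2021.

M. R. Garey, D. S. Johnson, and L. Stockmeyer. Some simplified NP-complete graph problems. *Theoretical Computer Science*, 1, 1976.

N. Grüttemeier and C. Komusiewicz. Learning Bayesian networks under sparsity constraints: a parameterized complexity analysis. *Journal of Artificial Intelligence Research*, 74, 2022.

D. S. Hochbaum and D. B. Shmoys. A best possible heuristic for the k-center problem. *Mathematics of Operations Research*, 10, 1985.

J. H. Korhonen and P. Parviainen. Tractable Bayesian network structure learning with bounded vertex cover number. In *NIPS*, 2015.

M. Lampis. Algorithmic meta-theorems for restrictions of treewidth. *Algorithmica*, 64, 2012.

D. Pe'er, A. Tanay, and A. Regev. MinReg: a scalable algorithm for learning parsimonious regulatory networks in yeast and mammals. *Journal of Machine Learning Research*, 7:167–189, 2006.

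A. Statnikov, N. I. Lytkin, J. Lemeire, and C. F. Aliferis. Algorithms for discovery of multiple Markov boundaries. *Journal of Machine Learning Research*, 14, 2013.
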